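# A Grid Theorem for Kernel Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We identify three grid-like digraphs, called cell grids, looms, and cylinders, that obstruct short linear descriptions of kernels. For each fixed $k$, if a digraph contains none of them of order $k$, then its kernel polytope has an extended formulation of polynomial size, and a minimum weight kernel, if there is a kernel, can be found in polynomial time. This gives a dichotomy for classes closed under a digraph minor relation defined here. After such a class is enlarged by subdivisions and one local substitution, either both conclusions hold for it, or the optimization problem is NP-hard and formulations of size $2^{n^{\Omega(1)}}$ are needed. The enlargement is unnecessary for classes that exclude some cylinder. The main step is a grid theorem: a digraph without the three obstructions has a tree decomposition in which the behavior of a kernel on each bag is determined by $O_k(\log n)$ vertices. The logarithm cannot be removed.

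**MSC 2020 subject classification.** 90C57, 90C27, 05C20, 05C83.

**Key words.** Digraph, kernel, extended formulation, grid theorem, complexity.

## 1 Introduction

All digraphs below are finite and have neither loops nor parallel arcs; a cycle of length two, or *digon*, is allowed. Paths and cycles are directed, *disjoint* means vertex-disjoint, and *connected* refers to the underlying graph. A *kernel* of $G=(V,A)$ is a stable set that contains an out-neighbor of every vertex outside it. Equivalently, its incidence vector satisfies

$$x(v)=1 \iff x(u)=0 \text{ for all } u\in N^+(v). \tag{1.1}$$

The *kernel polytope* $K(G)$ is the convex hull of these vectors. The *minimum weighted kernel problem* (MWKP) asks for a kernel of least weight under given integral vertex weights, or a report that none exists. An *extended formulation* of $K(G)$ is a linear system whose solution set projects onto $K(G)$. We are concerned with two questions from the Egres collection [7].

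**Problem 1.1.** *On which classes of digraphs can kernels be found in polynomial time?*

**Problem 1.2.** *On which classes can the kernel polytope be described explicitly?*

Richardson [25] showed that a digraph without odd cycles has a kernel. Chen, Chen, and Zang [4] proved that the MWKP is nevertheless NP-hard on planar bipartite digraphs. They also determined when the system of nonnegativity, stability, and domination inequalities is hereditarily exact.

**Theorem 1.1** [4]. *That system defines $K(H)$ for every induced subgraph $H$ of $G$ if and only if $G$ contains no odd cycle, gear, or ring. In this case the systems are totally dual integral.*

Such digraphs are called *kernel ideal*. A gear is, roughly, an undirected cycle whose sinks lead to disjoint directed cycles. Theorem 1.1 suggests asking which subgraphs obstruct *every* short description, rather than one particular system. This paper addresses that question.

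Several positive answers to Problems 1.1 and 1.2 rest on conditions on cliques [23, 27, 29], although finding a kernel in a clique-acyclic orientation of a perfect graph is PPAD-hard [5]. The usual directed width measures do not make kernels tractable [18]. The closest earlier result to ours is due to Dvořák et al. [6]. In the language of argumentation, they proved tractability for bounded backdoor-treewidth, a common generalization of bounded treewidth and bounded feedback vertex number. For minor-closed classes of *undirected* graphs, classifications are known for correlation polytopes [1] and for fixed points of Boolean networks [17]. These ignore the directions of arcs, and so cannot explain why all acyclic digraphs are easy.

We now define our obstructions. A *cell* is a nonempty connected digraph with no sink; every gear is a cell. A *lasso* consists of a cycle and a path, its *handle*, whose terminus is its only vertex on the cycle. The handle may be a single vertex.

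Let $W_1,\dots,W_k$ be disjoint paths or disjoint cycles. Disjoint paths $Q_1,\dots,Q_k$ are *woven* with them if

- each $W_i\cap Q_j$ is a path;
- each $Q_j$ meets $W_1,\dots,W_k$ in this order; and
- each $W_i$ meets $Q_1,\dots,Q_k$ in this order, read cyclically if $W_i$ is a cycle.

The *obstructions of order $k$* are the following.

- A *cell grid* consists of disjoint cells indexed by the vertices of the $k\times k$ grid, with an arc, in either direction, between the cells of any two adjacent vertices.
- A *loom* consists of $k$ disjoint lassos and $k$ paths that avoid their cycles and are woven with their handles.
- A *cylinder* consists of $k$ disjoint cycles and $k$ paths woven with them.

We call $G$ *$k$-tame* if it has no obstruction of order $k$ as a subgraph. A $k$-tame digraph is also $(k+1)$-tame, so we assume $k\ge3$ throughout.

**Theorem 1.2.** *For each fixed $k$, there is a polynomial-time algorithm that, given a $k$-tame digraph $G$, constructs an extended formulation of $K(G)$, counts the kernels of $G$, and solves the MWKP.*

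The formulation is the flow system (6.2)–(6.4). The degree of the polynomial depends on $k$.

The converse needs two more definitions. A *minor* of $G$ is obtained by repeating the following operations, discarding any loops and repeated arcs:

- delete a vertex or an arc;
- contract an arc that is the only arc leaving its tail;
- *shrink* a subgraph that is a cell, that is, identify its vertices and attach a pendant digon to the resulting vertex.

Examples of minor-closed classes are the acyclic digraphs, the planar digraphs, and the digraphs whose treewidth or feedback vertex number is at most a given positive integer.

To *fork* a vertex $v$ with exactly two out-neighbors $a,b$ is to replace $(v,a)$ and $(v,b)$ by arcs from $v$ to two new vertices, each of which has arcs to $a$ and $b$. An *expansion* of $G$ arises from a subgraph by forking some of its vertices, once each, and then subdividing some arcs. We write $\mathcal G^*$ for the class of expansions of members of $\mathcal G$; thus $\mathcal G\subseteq\mathcal G^*$.

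A class is *hard* if the MWKP is NP-hard on it and, for some $\epsilon>0$, it has infinitely many members $G$ for which every extended formulation of $K(G)$ has at least $2^{|V(G)|^\epsilon}$ inequalities.

**Theorem 1.3.** *Let $\mathcal G$ be a minor-closed class of digraphs.*

*(i) If, for some $k$, all members of $\mathcal G$ are $k$-tame, then the conclusions of Theorem 1.2 hold on $\mathcal G^*$.*

*(ii) Otherwise $\mathcal G^*$ is hard. If $\mathcal G$ contains cell grids of all orders or looms of all orders, then $\mathcal G$ itself is hard.*

Both theorems rest on a structural result. A set $C\subseteq V$ *controls* $X\subseteq V$ if no vertex of $X\setminus C$ can reach a cycle in $G\setminus C$. Let $\operatorname{cl}(C)$ be the largest set controlled by $C$. The vertices of $\operatorname{cl}(C)\setminus C$ induce an acyclic digraph and have all their out-neighbors in $\operatorname{cl}(C)$. So by (1.1),

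$$\text{the restriction of a kernel to } C \text{ determines its restriction to } \operatorname{cl}(C). \tag{1.2}$$

Let $\tau(X)$ be the least size of a set controlling $X$. The *control width* $\kappa(G)$ is the least $w$ such that the underlying graph has a tree decomposition with $\tau(X)\le w$ for every bag $X$.

**Theorem 1.4.** *Let $G$ have $n\ge2$ vertices.*

*(i) If $G$ contains an obstruction of order $k$, then $\kappa(G)\ge k/2$.*

*(ii) If $G$ is $k$-tame, then $\kappa(G)\le c_k\log n$, where $c_k$ depends only on $k$.*

*(iii) There are arbitrarily large $3$-tame digraphs with $\kappa(G)=\Omega(\log n)$.*

Let us compare tame digraphs with the earlier classes. Backdoor-treewidth, taken with respect to acyclic digraphs, is the least treewidth of the torso of a feedback vertex set $F$. Each connected component of $G\setminus F$ is controlled by its neighborhood, so $\kappa$ exceeds this parameter by at most one. By Theorem 1.4, tameness is therefore strictly more general than bounded backdoor-treewidth in this sense.

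Kernel ideal digraphs are $3$-tame. Indeed, Theorems 4.1 and 4.4 of [4] imply that their cells are series-parallel, whereas each obstruction of order three contains a cell with a $K_4$ minor. Unlike Theorem 1.1, our descriptions use additional variables. Our results also do not subsume those based on cliques or on the parity of cycles.

We use forks only to deal with cylinders. This leaves the following question open.

**Problem 1.3.** *Let $\mathcal G$ be a minor-closed class that contains cylinders of all orders, but looms and cell grids only of bounded order. When is $\mathcal G$ itself hard?*

## 2 Complexity

In this section we prove Theorem 1.3(ii). Under its hypothesis, $\mathcal G$ contains obstructions of one type and of all orders, so the following three lemmas suffice. We use the standard fact that passing to a face or an affine image does not increase the size needed for an extended formulation.

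**Lemma 2.1.** *A minor-closed class containing cell grids of all orders is hard.*

**Proof.** For a planar graph $P$, let $D(P)$ consist of the vertices of $P$, each with a pendant digon, and a source $s_e$ with arcs to $x$ and $y$ for each edge $e=xy$. We first show that $D(P)$ belongs to the class.

Replace each edge $xy$ of $P$ by an octahedron containing the edge $xy$, and delete that edge. The resulting graph $P'$ is planar, and hence is a minor of a large grid. So some member of the class has disjoint cells indexed by $V(P')$, with a joining arc for each edge. Orient $P'$ according to these arcs.

The four new vertices of an octahedron span five edges, so one of them, $s$, has two out-neighbors $a,b$ among them. The octahedron minus $s$ has two disjoint undirected paths from $\{a,b\}$ to $\{x,y\}$, and neither uses the edge $xy$. Merge the cells on these paths into those of $x$ and $y$. After doing so for every edge of $P$, shrinking and deleting gives $D(P)$.

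A kernel of $D(P)$ is specified by an arbitrary subset of $V(P)$, and it contains $s_e$ exactly when that subset misses $e$. Thus the face given by $x(s_e)=0$ for all $e$ is affinely equivalent to the stable set polytope of $P$. For suitable planar graphs on $N$ vertices, this polytope needs $2^{\Omega(N^{1/4})}$ inequalities [2]. With weight one on $V(P)$, two on each $s_e$, and zero elsewhere, the MWKP is the planar vertex cover problem, which is NP-hard [9]. ∎

Let $L_p$ have vertices $u_{i,j}$ for $1\le i\le p$ and $0\le j\le p$, with a pendant digon at each $u_{i,0}$. For $j\ge1$, it has the arc $(u_{i,j},u_{i,j-1})$ and, if $i\ge2$, the arc $(u_{i,j},u_{i-1,j})$.

**Lemma 2.2.** *A minor-closed class containing looms of all orders is hard.*

**Proof.** In a loom of order $p$, trim the loose ends of the paths and shrink the cycles. Mark the shrunk vertices and the last vertex of each $W_i\cap Q_j$. Contracting the arc leaving each unmarked vertex of the handles and paths gives $L_p$.

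The digraph $L_{2p}$ contains a copy of $L_p$ with all arcs outside the digons subdivided once. So the class contains every digraph obtained from $L_p$ by deleting some of these arcs and subdividing others once.

Regard $x(u_{i,j})$ as the content of register $i$ after step $j$. The initial contents are arbitrary. By (1.1), a vertex whose only outgoing arc has been subdivided once copies the value of the original head. So at each step we may let one register $i$ either take the value of register $i-1$, or take the NOR of that value and its own, while all other registers keep their values.

Store the word $x_1\cdots x_n$ in the first $n$ registers, where $x_i=x(u_{i,0})$. By moving a suffix up one register, we can double a letter. By one NOR and moving a prefix up, we can replace two adjacent letters by their NOR. Each operation takes $O(n)$ steps and at most one new register.

These operations simulate a planar crossover (compare [21]). Write $a\downarrow b$ for NOR, and put $m=a\downarrow b$. The sequence

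$$ab\to aabb\to amb\to ammb\to (a\downarrow m)(m\downarrow b)\to c$$

computes $c=1+a+b \pmod 2$. Using it three times, we obtain $ab\to aabb\to acb\to accb\to ba$.

Now reverse the word by $\binom n2$ adjacent swaps, for which $p=O(n^3)$ suffices. Every product $(1-x_i)(1-x_j)$ with $i<j$ is then the value of some vertex. So the kernel polytope maps affinely onto the correlation polytope of order $n$, which needs $2^{\Omega(n)}$ inequalities [8]. The size of a cut in a graph on $\{1,\dots,n\}$ is an affine function of these values and the $x_i$, so the maximum cut problem [9] reduces to the MWKP. ∎

**Lemma 2.3.** *If a minor-closed class $\mathcal G$ contains cylinders of all orders, then $\mathcal G^*$ is hard.*

**Proof.** Take $n$ and $p$ as above, with $p\ge n$ a power of two. By contractions as before, $\mathcal G$ contains the digraph with vertices $u_{i,j}$, for $i\in\mathbb Z_p$ and $1-n\le j\le p$, and arcs $(u_{i,j},u_{i-1,j})$ and $(u_{i,j},u_{i,j-1})$, the latter for $j>1-n$.

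For $j\ge1$, delete $(u_{1,j},u_{p,j})$ and carry out the construction of Lemma 2.2. It remains to arrange that $x(u_{1,0}),\dots,x(u_{n,0})$ are unrestricted.

Subdivide once each arc of the cycle with $j=1-n$. For $1-n<j\le0$, fork $u_{i,j}$ and subdivide once both arcs leaving one of the two new vertices. The new vertices compute the NOR and the AND of the two original out-neighbors, so $u_{i,j}$ computes their sum modulo two.

Let $z_j=(x(u_{i,j}))_i\in\mathbb F_2^p$, and let $\sigma$ be the cyclic shift. The constraints on these layers are

$$(1+\sigma)z_{1-n}=0,\qquad (1+\sigma)z_j=z_{j-1}\quad(1-n<j\le0).$$

Thus $z_0$ ranges over all solutions of $(1+\sigma)^nz_0=0$. This is a linear recurrence of order $n$. Every sequence satisfying it has period $p$, because $(1+\sigma)^n$ divides $(1+\sigma)^p=1+\sigma^p$ as a polynomial. So the first $n$ entries of $z_0$ are arbitrary. ∎

## 3 Obstructions

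We first relate the obstructions to control width, and then give three ways of finding them.

**Proof of Theorem 1.4(i).** Each obstruction contains $k$ pairwise intersecting cells with no vertex in more than two of them. In a cell grid, the $j$th is the union of row $j$ and column $j$. In a loom or cylinder, it is the $j$th lasso or cycle together with the segment of $Q_j$ from $W_1$ to $W_j$.

By the Helly property of subtrees, every tree decomposition has a bag meeting all these cells. A set controlling this bag must meet each cell, and so has size at least $k/2$. ∎

**Proof of Theorem 1.4(iii).** Take a plane complete binary tree of height $2h$, directed away from the root, with a pendant digon at each leaf. For any two consecutive vertices on a level, add a source with arcs to both. This digraph has $O(4^h)$ vertices.

There is at most one path from any vertex to another, so there is no loom or cylinder of order three. Every cell contains a leaf of the tree, and all these leaves lie on the outer face. Since the $3\times3$ grid is not outerplanar, there is no cell grid of order three.

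The last $h$ levels contain an $h\times h$ grid minor, so every tree decomposition has a bag with at least $h$ vertices. A set $C$ controls a vertex of a digon only if it meets that digon. It controls any other vertex outside $C$ only if it controls both out-neighbors. So $C$ controls at most $2|C|$ vertices of the tree, and at most $6|C|$ vertices altogether. Hence $\kappa\ge h/6$. ∎

A digraph is *$d$-divisible* if, for every nonnegative weighting of its vertices, one can delete fewer than $d$ vertices so that each remaining strong component has at most half the total weight. This property passes to subgraphs. Applying it repeatedly to the heavy components shows that

$$\text{deleting } O_{d,\epsilon}(1) \text{ vertices leaves each strong component with at most an } \epsilon\text{-fraction of the weight.} \tag{3.1}$$

**Lemma 3.1.** *There is $d=d(k)$ such that every digraph with no cylinder of order $k$ is $d$-divisible.*

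**Proof.** If divisibility fails, the strongly connected subgraphs carrying more than half the weight pairwise intersect, and cannot all be met by fewer than $d$ vertices. They form a bramble of order at least $d$. By the directed grid theorem [12, Theorem 3.7 and Remark 3.4], a bramble of sufficiently large order forces a cylindrical wall of order $k$ as a subgraph. Its cycles and outward radial paths form a cylinder. ∎

**Lemma 3.2.** *For all $k,s$ there is $t$ with the following property. Let $G$ have no cylinder of order $k$. Let $O_1,\dots,O_t$ be disjoint cycles, and let $P_1,\dots,P_t$ be disjoint paths, with $P_i$ ending on $O_i$. Then $G$ has $s$ disjoint lassos whose handles start at origins of these paths.*

**Proof.** Choose $q$ large in terms of $k,s$, and $t$ large in terms of $q$. Apply (3.1) with unit weights on the termini and $\epsilon=1/(2q)$, and let $Z$ be the deleted set. At least $t/2$ of the subgraphs $P_i\cup O_i$ avoid $Z$.

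After renumbering, $P_1,\dots,P_q$ therefore avoid $Z$ and end in distinct strong components $\Omega_1,\dots,\Omega_q$ of $G\setminus Z$, each containing a cycle. We may assume that $G\setminus Z$ has no path from $\Omega_j$ to $\Omega_i$ when $i<j$. Choose a cycle $D_i$ in $\Omega_i$ with the fewest arcs outside $P_1\cup\dots\cup P_q$.

(1) Each $D_i\cap P_j$ is empty or a path, and it is empty if $j<i$.

The second assertion follows from the numbering. If the first fails, some segment $P_j[u,v]$ has only its ends on $D_i$ and is not an arc of $D_i$. This segment lies in $\Omega_i$. Since the paths are disjoint, $D_i[u,v]$ has an arc outside all of them. Replacing $D_i[u,v]$ by $P_j[u,v]$ contradicts the choice of $D_i$. This proves (1).

By Ramsey's theorem, there is a large set $I$ of indices for which one of two cases holds.

*Case 1.* $P_j$ meets $D_i$ for all $i<j$ in $I$.

Take the cycles with the first $2k$ indices and the paths with the remaining ones. Each path visits the cycles in order. Apply the Erdős–Szekeres theorem once for each cycle. We get $k$ paths that occur on every cycle in increasing or decreasing cyclic order. The direction is the same on $k$ of the cycles, and by (1) we have a cylinder, a contradiction.

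*Case 2.* $P_j$ avoids $D_i$ for all distinct $i,j\in I$.

For each $i\in I$, there is a path in $P_i\cup\Omega_i$ from the origin of $P_i$ to $D_i$ that avoids the other cycles indexed by $I$. No vertex lies on more than two of these paths. Turn each of the cycles into a single sink. Menger's theorem gives at least $|I|/2\ge s$ disjoint paths from the origins to distinct sinks, and these yield the lassos. ∎

For a digraph with a specified set $R$ of *roots*, the *rank* $r(X)$ is the maximum number of disjoint paths from $X$ to $R$. It equals the minimum size of an *$X$–$R$ cut*, meaning a vertex set that meets all such paths, including paths with one vertex. We call $X$ *linked* if $r(X)=|X|$. The function $r$ is the rank function of a matroid (a gammoid), and every minimum $X$–$R$ cut is linked.

We call $R$ *cyclic* if it consists of one vertex from each member of a family of disjoint cycles.

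Extracting grids from two families of paths goes back to [24], and routing through a sequence of layers also appears in [10]. In the next lemma we must in addition keep disjoint cycles at the ends.

**Lemma 3.3.** *For each $k$ there is $t$ with the following property. Let $G$ be $k$-tame, with a cyclic root set. Take two families, each of $t$ disjoint paths and each with a linked set of termini. Then some path of the first family is disjoint from some path of the second.*

**Proof.** Put $s=k^4$, $\ell=k^32^{s^2}+1$, and $h=128\ell^2$, and let $t$ be sufficiently large. Suppose the conclusion fails. Call the paths of the two families *rows* and *columns*. For each row and column choose a common vertex, their *entry*.

Continue the rows by disjoint paths to roots, and add the cycles of those roots. Do the same for the columns. Each vertex lies in at most three continued rows and three continued columns.

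By (3.1), there is a set $Z$, of size bounded independently of $t$, such that each strong component of $G\setminus Z$ contains at most $t^2/(4h)$ entries. Discard the rows and columns whose continued versions meet $Z$. At least $t^2/2$ entries survive.

List the strong components of $G\setminus Z$ so that arcs between them go forward. From this list we can greedily cut $h$ disjoint intervals, called *slabs*, each with at least $t^2/(4h)$ surviving entries. A surviving row or column that meets a slab does so in a subpath.

(1) After possibly exchanging rows and columns, there are slabs $S_1,\dots,S_\ell$, in this order, and a set $I$ of $\Omega_k(t)$ rows, such that each $S_p$ contains a path meeting all rows of $I$.

Call a row or column *rich* for a slab if it has at least $t/(16h)$ surviving entries there. In each slab, at least $t^2/(8h)$ entries lie in both a rich row and a rich column. So the slab has at least $t/\sqrt{8h}=t/(32\ell)$ rich rows or that many rich columns.

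By symmetry, assume the former for at least $h/2$ slabs. There are then at least $2\ell t$ pairs consisting of a slab and a row rich for it. Hence at least $\ell t/h$ rows are rich for $\ell$ or more slabs, and at least $\ell t/(h2^h)$ rows are rich for the same $\ell$ slabs.

Treat these slabs in turn. In each, some column has entries in at least a $1/(16h)$ fraction of the current rows; retain only those rows. This proves (1).

Let $G'$ be induced by $S_\ell$ and all later components. For each row of $I$, everything from its first vertex in $G'$ onward lies in $G'$, including its continuation and cycle. These routes to the roots use each vertex at most twice. So Menger's theorem gives at least $|I|/2$ disjoint paths in $G'$ from the first vertices to those roots.

Apply Lemma 3.2 in $G'$, and prepend the initial parts of the rows. We obtain $s$ disjoint lassos whose cycles lie in $G'$ and whose handles $W_1,\dots,W_s$ agree outside $G'$ with rows of $I$.

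A *rung* is a path from one handle to another with no internal vertex on any handle. For $p<\ell$, let $D_p$ be the digraph on $\{1,\dots,s\}$ having an arc $(a,b)$ when $S_p$ contains a rung from $W_a$ to $W_b$. By (1), $D_p$ has a walk through all its vertices. Some $k^3$ slabs give the same digraph $D$.

(2) There are distinct vertices $a_1,\dots,a_k$ of $D$ and a walk from $a_1$ to $a_k$, with fewer than $k^2$ arcs, that visits each of them exactly once and in this order.

This is clear if $D$ has a path on $k$ vertices. Otherwise, number the vertices by first appearance on a spanning walk, and fix a path from $a$ to $b$ for all $a<b$. Choose a random $k$-subset. Count the triples in it that consist of the two ends and an internal vertex of a fixed path. Their expected number is at most

$$\binom s2k\,(k/s)^3<1.$$

Choose a subset with no such triple, and concatenate the paths between its consecutive members. This proves (2).

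Divide the $k^3$ slabs into $k$ consecutive groups of $k^2$. Within each group, realize the arcs of the walk by rungs in successive slabs, moving forward along the handles between rungs. Since different rungs lie in different slabs, the result is a path. It meets $W_{a_1},\dots,W_{a_k}$ in order, each in a subpath.

The $k$ paths so obtained lie in disjoint intervals of our list and avoid $G'$. With the corresponding lassos they form a loom of order $k$, a contradiction. ∎

An *induced minor* of a graph is obtained by deleting vertices and contracting edges. Let $\Gamma_k$ be the $k\times k$ grid with every edge subdivided once.

**Lemma 3.4.** *If $G$ is $k$-tame, then no intersection graph of cells of $G$ has $\Gamma_k$ as an induced minor.*

**Proof.** Suppose otherwise, and take the union of the cells in each branch set. We get cells $H_x$ and $H_e$ for the vertices and edges of the grid. Two of them intersect exactly when they correspond to an incident vertex and edge.

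Form a spanning subgraph $\Phi$ of their union as follows. Keep all arcs of each $H_x$. For every other vertex, keep one outgoing arc of the cell $H_e$ containing it. Every component of $\Phi$ is a cell.

Follow the chosen arcs from a vertex of $H_e$, where $e=xy$. We remain in $H_e$ until we reach $H_x$ or $H_y$ or close a cycle. Consequently the cells $H_x$ lie in distinct components $A_x$, and $A_x$ meets $H_e$ only if $x\in e$. Every other component lies inside a single $H_e$.

Since $H_e$ is connected, $A_x$ and $A_y$ are joined by arcs through a chain, possibly empty, of these other components. Add the chain to $A_x$. Doing so for every $e$ produces a cell grid of order $k$. ∎

## 4 Separations

Our first lemma lets us replace $\tau$ by a rank function. The argument for its claim (1) adapts the construction of directed tree decompositions in [11]. A *feedback set* is a vertex set meeting all cycles.

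**Lemma 4.1.** *Fix $d$. In a $d$-divisible digraph, one can find in polynomial time a cyclic root set $R$ and a feedback set $F$ such that every $X$ has an $X$–$F$ cut of size at most $(3d+2)r(X)$. Moreover,*

$$r(X)/2\le\tau(X)\le(3d+2)\,r(X).$$

**Proof.** We begin with a packing statement.

(1) In any subgraph $H$ we can find, for some $\nu\ge0$, a family of $\nu$ disjoint cycles and a feedback set of size at most $3d\nu$.

Assume $H$ has a cycle. Among all sets $Z$ with $|Z|\le2d$ and all strong components $\Omega$ of $H\setminus Z$ containing a cycle, choose $\Omega$ smallest. By divisibility, there is a set $Z'$ of size at most $d$ that meets $\Omega$, such that each strong component of $H\setminus Z'$ contains at most $d$ vertices of $Z$.

Suppose $\Omega\setminus Z'$ has a strong component $\Omega'$ containing a cycle. Let $\Omega''$ be the strong component of $H\setminus Z'$ containing it. Then $\Omega'$ is a strong component of $H\setminus(Z'\cup(Z\cap\Omega''))$, contrary to the choice of $\Omega$. So every cycle meeting $\Omega$ meets $Z\cup Z'$.

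Take one cycle in $\Omega$, put $Z\cup Z'$ in the feedback set, and continue in $H\setminus(\Omega\cup Z\cup Z')$. The sets can be found by enumeration. This proves (1).

Now maintain a family $\mathcal O$ of disjoint cycles, with roots $R$, and a feedback set $F$. Start from $\mathcal O=\emptyset$ and $F=V$. Suppose some $X\subseteq F$ has $|X|>(3d+1)r(X)$; such a set can be found by submodular minimization.

Let $B$ be a minimum $X$–$R$ cut, and let $U$ be the set reachable from $X\setminus B$ in $G\setminus B$. A cycle meeting $U$ lies in $U$ or meets $B$. Since $U$ contains no root, at most $|B|$ members of $\mathcal O$ meet $U$.

Apply (1) to $G[U]$. If it gives more than $|B|$ cycles, exchange them for those members of $\mathcal O$. Otherwise it gives a feedback set $F_U$ of size at most $3d|B|$, and we replace $F$ by $(F\setminus U)\cup B\cup F_U$. This set is smaller, because $X\subseteq U\cup B$. Each step increases $|\mathcal O|$ or decreases $|F|$, so the process stops within $2|V|$ steps.

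At the end, define $B$ and $U$ in the same way for an arbitrary $X$. Since $r(F\cap U)\le|B|$, the set $B\cup(F\cap U)$ is an $X$–$F$ cut of size at most $(3d+2)r(X)$. It controls $X$.

Finally, take $r(X)$ disjoint paths from $X$ to $R$, each together with the cycle of its terminus. A set controlling $X$ meets all these unions, and each vertex lies in at most two. ∎

The next lemma combines the three exclusions. We use the separator theorem of Korhonen and Lokshtanov [15]: a graph with $e$ edges and no induced minor $\Gamma$ has $O_\Gamma(\sqrt e)$ vertices whose deletion leaves no component with more than two thirds of the vertices. The proof is a cut-matching game [14], analyzed with the entropy potential of [13]. The pairs of paths in it are the treks of [28].

**Lemma 4.2.** *For each $k$ there are $\delta>0$ and $m_0$ with the following property. Let $G$ be $k$-tame, with a cyclic root set, and let $Y$ be a linked set of size $m\ge m_0$. Then there are a partition $(A,B)$ of $Y$ and a vertex set $Z$ such that*

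- *$|A|,|B|\le3m/4$ and $|Z|\le m^{1-\delta}$; and*
- *no vertex of $G\setminus Z$ reaches both $A$ and $B$ in $G\setminus Z$.*

**Proof.** Take $t$ from Lemma 3.3, and put

$$\delta=\frac1{8t},\qquad s=m^{1-\delta},\qquad T=\lfloor8m^\delta\ln m\rfloor+1.$$

Suppose that $m$ is large and the conclusion fails.

(1) For each partition $(A,B)$ with $|A|,|B|\le3m/4$, there are more than $s$ pairs of paths with the following properties. The two paths of a pair have a common origin and end in $A$ and $B$, respectively. The paths ending in $A$ are disjoint, and so are those ending in $B$.

To see this, take a reversed copy of $G$ and an ordinary copy, with an arc from each vertex of the first to its twin. A cut between $A$ in the first copy and $B$ in the second projects to a set $Z$ satisfying the second condition of the lemma. So each such cut has size greater than $s$, and Menger's theorem gives (1).

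We play $T$ rounds. In each we choose a partition, apply (1), and *match* the two termini of each pair.

For $y\in Y$ we maintain a cell $H_y$. Initially it consists of the path from $y$ in a fixed family of disjoint $Y$–$R$ paths, together with the cycle of its terminus. Whenever (1) supplies a path ending at $y$, we add it to $H_y$.

(2) Before each round there is a partition with $|A|,|B|\le3m/4$ that splits at most $s/8$ of the previously matched pairs, counted with multiplicity.

View each cycle as a path ending at its root. The cells are then assembled from at most $2T+2$ families, each consisting of at most $m$ disjoint paths with linked termini. By Lemma 3.3 and the Kővári–Sós–Turán theorem, any two families have $O(m^{2-1/t})$ intersecting pairs. So the intersection graph $J$ of the cells $H_y$ has $O(T^2m^{2-1/t})$ edges.

By Lemma 3.4 and [15], $J$ has a separator of size $O(Tm^{1-4\delta})=o(m)$. Group the remaining components into two sets of size at most $2m/3$, and add the separator to one of them.

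Matched vertices are adjacent in $J$, and each vertex is matched at most $T$ times. So the number of split pairs is $O(T^2m^{1-4\delta})=O(m^{1-2\delta}\ln^2m)$, which is at most $s/8$. This proves (2).

Always use a partition given by (2). Give each $y$ a probability distribution $p_y$ on $Y$, initially concentrated at $y$. When two vertices are matched, replace both distributions by their average. The sum of the entropies starts at zero, never decreases, and is at most $m\ln m$.

Fix a round, with partition $(A,B)$, and consider

$$\sum_{y\in A}p_y(B)+\sum_{y\in B}p_y(A).$$

This quantity was initially zero. Averaging a split pair raises it by at most one, and averaging any other pair does not change it. So at the start of the round it is at most $s/8$, and at most $s/2$ of its terms exceed $1/4$.

Hence more than $s/2$ of the newly matched pairs $(y,z)$ satisfy $p_y(A)\ge3/4$ and $p_z(A)\le1/4$. For such a pair, with average $\bar p$, the entropy gain is the sum of relative entropies $D(p_y\|\bar p)+D(p_z\|\bar p)$. This is at least $1/4$ by Pinsker's inequality.

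Each round therefore gains at least $s/8$. Since $Ts/8>m\ln m$, this is a contradiction. ∎

Fix $k$, and with it $\delta$ and $m_0$. Call a digraph with a root set *separable* if each linked set of size at least $m_0$ satisfies the conclusion of Lemma 4.2. We iterate this property in the manner of Lipton and Tarjan [19].

**Lemma 4.3.** *There is $a=a(k)\ge1$ such that, in a separable digraph, every vertex set $X$ has a partition into sets of rank at most $a$ whose ranks sum to at most $\frac32r(X)$.*

**Proof.** Choose $a\ge m_0$ so large that $a^{-\delta}\le1/20$ and

$$\prod_{j\ge0}\Bigl(1+2\bigl(a(5/4)^j\bigr)^{-\delta}\Bigr)\le\frac32.$$

Let $g(m)$ be the product of the factors with $a(5/4)^j<m$. We prove the bound $g(m)m$ by induction on $m=r(X)$. It is trivial for $m\le a$.

Let $m>a$. A minimum $X$–$R$ cut is linked, so separability gives $A,B,Z$ for it. Split $X$ into a set $X_1$ that does not reach $B$ after deleting $Z$, and a set $X_2$ that does not reach $A$. Then $A\cup Z$ is an $X_1$–$R$ cut and $B\cup Z$ is an $X_2$–$R$ cut. Thus

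$$r(X_i)\le4m/5,\qquad r(X_1)+r(X_2)\le(1+2m^{-\delta})m.$$

The last factor of $g(m)$ is at least $1+2m^{-\delta}$, and it does not occur in $g(r(X_i))$. Applying induction to both sets completes the proof. ∎

## 5 Structures

To prove Theorem 1.4(ii), we partition a tame digraph without sinks into cells, each controlled by $O(\log n)$ vertices. We first select their cycles and then grow trees toward them. An *in-tree* is a tree with all arcs directed toward its root.

Let $G$ be $k$-tame and have no sink. Take $d$ from Lemma 3.1, the cycles $\mathcal O$ and roots $R$ from Lemma 4.1, and $a$ from Lemma 4.3. Call a member of $\mathcal O$ *light* if its vertex set has rank at most $a$.

Obtain $G^\circ$ by deleting all arcs with tails on light cycles and identifying the vertices of each light cycle. These new sinks form the root set $R^\circ$ of $G^\circ$. Write $r^\circ$ for its rank function and $X^\circ$ for the image of $X$.

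**Lemma 5.1.** *The digraph $G^\circ$ is separable, and $r(X)\le8a\,r^\circ(X^\circ)$ for every $X\subseteq V$. In particular, every vertex of $G^\circ$ reaches a root.*

**Proof.** Represent each vertex of $R^\circ$ by the root of its cycle. A path of $G^\circ$ ending in $R^\circ$ lifts to $G$ by continuing along that cycle. So a linked set of $G^\circ$ is represented by a linked set of $G$.

Apply Lemma 4.2 to the latter, obtaining $A,B,Z$. A vertex reaching both $A^\circ$ and $B^\circ$ in $G^\circ\setminus Z^\circ$ is not a sink, and its two paths would lift to paths of $G\setminus Z$ with a common origin. Hence there is no such vertex, and $G^\circ$ is separable.

For the inequality, let $B$ now denote the preimage of a minimum $X^\circ$–$R^\circ$ cut. Then $r(B)\le a\,r^\circ(X^\circ)$. Let $U$ be the set reachable from $X\setminus B$ in $G\setminus B$; it meets no light cycle. Put $\rho=r(U\cup B)$, and let $N$ be the number of members of $\mathcal O$ inside $U$.

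Any set $S$ meets at most $r(S)$ members of $\mathcal O$. A member that meets $U$ without lying in $U$ meets $B$, so $|R\cap U|\le N+r(B)$. Every path from $U\cup B$ to $R$ meets $B$ or ends in $U$. Therefore

$$\rho\le N+2r(B).$$

Partition $U\cup B$ by Lemma 4.3. None of the $N$ cycles is light, so each meets at least two parts. This gives $2N\le\frac32\rho$. It follows that $r(X)\le\rho\le8r(B)$.

Finally, every vertex $v$ reaches a cycle, so $\tau(\{v\})>0$. Lemma 4.1 and the inequality just proved show that its image has positive rank. ∎

**Lemma 5.2.** *Let $D$ be a nonempty separable digraph, with root set $R$, in which every vertex reaches $R$. Then $V(D)$ can be partitioned into in-trees rooted at the vertices of $R$, each of rank at most $a(1+\log_2|R|)$.*

**Proof.** Call $(U,S)$ a *stage* if $S\subseteq U$ is linked, $R\cap U\subseteq S$, and each arc leaving $U$ has its tail in $S$. The pair $(V(D),R)$ is a stage. In any stage, $S=\emptyset$ implies $U=\emptyset$.

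We show by induction on $m=|S|\ge1$ that $U$ can be partitioned into in-trees rooted at the vertices of $S$, each of rank at most $a(1+\log_2m)$.

(1) For $X\subseteq U$, the rank $r(X)$ is the minimum size of an $X$–$S$ cut in $D[U]$.

Each path from $X$ to $R$ has an initial segment in $D[U]$ ending in $S$. Conversely, fix $m$ disjoint paths from $S$ to $R$. They meet $U$ only at their origins, since otherwise one would contain a second vertex of $S$. So they extend any disjoint paths from $X$ to $S$ in $D[U]$. This proves (1).

In particular, $r(U)=m$. Partition $U$ into sets $X_j$ by Lemma 4.3, and let $C_j$ be a minimum $X_j$–$S$ cut in $D[U]$. It contains $S\cap X_j$. Hence

$$Z=\bigcup_j\bigl(C_j\setminus(S\cap X_j)\bigr)$$

has size at most $\frac32m-m=m/2$.

Let $S'$ be a minimum $Z$–$S$ cut in $D[U]$. Choose disjoint paths in $D[U]$ from all vertices of $S'$ to $S$, each meeting $S$ only at its terminus. Let $U'$ consist of $S'$ and the vertices of $U$ that cannot reach $S$ in $D[U]\setminus S'$.

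(2) The pair $(U',S')$ is a stage, $|S'|\le m/2$, and $Z\subseteq U'$.

The last two assertions are immediate, and $S'$ is linked by (1). Also $R\cap U'\subseteq S\cap U'\subseteq S'$. A vertex of $U'\setminus S'$ is outside $S$, so its out-neighbors lie in $U$. By the definition of $U'$, they lie in $U'$. This proves (2).

Apart from their origins, the chosen paths avoid $U'$. Every vertex of $U\setminus U'$ reaches $S$ within $U\setminus U'$. So we can extend these paths to disjoint in-trees, rooted at the vertices of $S$, that cover $(U\setminus U')\cup S'$ and have no arc entering $S'$. Each tree contains at most one vertex of $S'$.

Let $v\in X_j\setminus U'$ belong to the tree with root $x$. Its path to $x$ avoids $Z$ and meets $S$ only at $x$. Since this path meets $C_j$, we have $x\in X_j$. Thus the vertices of each tree outside $U'$ lie in a single part, and have rank at most $a$.

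If $S'=\emptyset$, we are done. Otherwise apply induction to $(U',S')$, and attach the resulting trees at $S'$. Each combined tree has rank at most

$$a+a\bigl(1+\log_2(m/2)\bigr)=a(1+\log_2m).$$

∎

**Proof of Theorem 1.4(ii).** The vertices that reach no cycle can be added to all bags at no cost. Deleting them leaves a digraph without sinks, so we may assume that $G$ is nonempty and has no sink.

Apply Lemma 5.2 to $G^\circ$ and restore the light cycles. Each in-tree becomes a cell, and these cells partition $V$. By Lemmas 4.1 and 5.1, each is controlled by at most

$$8a^2(3d+2)(1+\log_2n)$$

vertices.

Contract each cell in the underlying graph. The resulting graph has no $k\times k$ grid minor, since the branch sets of such a minor would give a cell grid in $G$. By the grid theorem of Robertson and Seymour [26], it has a tree decomposition with bags of size bounded in terms of $k$.

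Replace each vertex in each bag by its cell. A union of sets is controlled by the union of their controlling sets, so the theorem follows. ∎

## 6 Formulations

It remains to turn small control width into a linear system, without being given a decomposition. We use the algorithm of Oum and Seymour [22], with the running time recorded in [16, Corollary 6.4]. Given an integer $b$ and an $N$-element matroid with a polynomial-time rank oracle, it runs in time $8^bN^{O(1)}$. It either finds a branch decomposition of width at most $3b+1$ or reports that the branch-width exceeds $b$.

The states below are neighborhoods across a cut, as in [3]. The passage from a dynamic program to a linear system follows [20].

**Theorem 6.1.** *Fix $d$. Given a $d$-divisible digraph $G$ on $n$ vertices, one can construct an extended formulation of $K(G)$, count the kernels, and solve the MWKP with $2^{O(\kappa(G))}n^{O(1)}$ arithmetic operations.*

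**Proof.** Assume $n\ge2$, and take the feedback set $F$ of Lemma 4.1. For each $f\in F$, add a new sink $f'$ and an arc $(f,f')$. Let $F'$ be the set of new sinks, and let $\rho$ be the rank function of the enlarged digraph with root set $F'$. For a partition $(X,Y)$ of $V\cup F'$, the connectivity of the associated matroid is

$$\lambda(X)=\rho(X)+\rho(Y)-|F'|.$$

(1) This matroid has branch-width $O(\kappa(G)+1)$.

Take a tree decomposition attaining $\kappa(G)$, and add a bag $\{f,f'\}$ for each $f\in F$. By Lemma 4.1, every bag $Z$ has $\rho(Z)\le2(3d+2)\kappa(G)+1$.

By duplicating bags, we may assume that the tree is subcubic and that each vertex is assigned to its own leaf, whose bag contains it. For the partition $(X,Y)$ displayed by an edge of the tree, some bag $Z$ meets all paths between $X$ and $Y$. So $\rho(X)\le|F'\cap X|+\rho(Z)$, and likewise for $Y$. Thus $\lambda(X)\le2\rho(Z)$, which proves (1).

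(2) For any partition $(X,Y)$, we can find $C\subseteq V$ with $|C|\le\lambda(X)$ such that each arc of $G$ between $X$ and $Y$ has its tail in $C$ or its head in $\operatorname{cl}(C)$.

Let $C_X$ and $C_Y$ be minimum $X$–$F'$ and $Y$–$F'$ cuts. They contain $F'\cap X$ and $F'\cap Y$, respectively. So

$$C^+=\bigl(C_X\setminus(F'\cap X)\bigr)\cup\bigl(C_Y\setminus(F'\cap Y)\bigr)$$

has size at most $\lambda(X)$. Obtain $C$ by replacing each $f'\in C^+$ by $f$.

Suppose an arc $(u,v)$ violates (2). Then $v$ reaches a cycle, and hence some $f\in F$, in $G\setminus C$. Both $u$ and $v$ therefore reach $f'$ while avoiding $C^+$. One of the two paths must meet $C_X$ and the other must meet $C_Y$. This forces $f'\in X\cap Y$, which is impossible. So (2) holds.

Run the Oum–Seymour algorithm for increasing $b$ until it succeeds. Remove the leaves in $F'$ and root the resulting decomposition. We obtain a binary tree with leaf set $V$. Let $V_t$ be the set of leaves below node $t$. By (1) and (2), we have a set $C_t$ of size $O(\kappa(G)+1)$ with the property in (2) for the arcs between $V_t$ and $V\setminus V_t$.

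The *state* of a set $K\subseteq V$ at $t$ is the pair

$$\alpha_t=\{v\notin V_t:N^+(v)\cap K\cap V_t\ne\emptyset\},\qquad
\beta_t=\{v\in V_t:N^+(v)\cap(K\setminus V_t)\ne\emptyset\}.$$

Suppose $K$ is a kernel. By (2) and (1.2), the set $K\cap C_t$ determines which vertices outside $C_t$ belong to $\alpha_t\cup\beta_t$. By also guessing $(\alpha_t\cup\beta_t)\cap C_t$, we can list at most $4^{|C_t|}$ pairs that include the states of all kernels. Call this list $\Sigma_t$.

At the root, use the list $\{(\emptyset,\emptyset)\}$. At a leaf $v$, use the two states

$$\mathrm{in}_v=(N^-(v),\emptyset),\qquad \mathrm{out}_v=(\emptyset,\{v\}).$$

For a node $t$ with children $p,q$, let $\Theta_t$ consist of the triples $\theta=(\theta_t,\theta_p,\theta_q)$ in $\Sigma_t\times\Sigma_p\times\Sigma_q$ that satisfy

$$\alpha_t=(\alpha_p\cup\alpha_q)\setminus V_t,\qquad
\beta_p=(\beta_t\cup\alpha_q)\cap V_p,\qquad
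\beta_q=(\beta_t\cup\alpha_p)\cap V_q. \tag{6.1}$$

(3) Kernels correspond bijectively to the choices of one listed state per node that satisfy (6.1).

The states of a kernel form such a choice. Conversely, given a choice, let $K$ be the set of leaves $v$ with state $\mathrm{in}_v$. Induction upward shows that each $\alpha_t$ is the set defined by $K$. Induction downward then shows the same for each $\beta_t$. At a leaf, this says that $v\in K$ exactly when $v$ has no out-neighbor in $K$. So (3) holds.

Counting and optimization now follow by dynamic programming. For the formulation, introduce a variable $y_t(\theta)\ge0$ for each internal node $t$ and each $\theta\in\Theta_t$. Write $o$ for the root and $\hat p$ for the parent of $p$, and impose

$$\sum_{\theta\in\Theta_o}y_o(\theta)=1, \tag{6.2}$$

$$\sum_{\theta\in\Theta_{\hat p}:\ \theta_p=\sigma}y_{\hat p}(\theta)
=\sum_{\theta\in\Theta_p:\ \theta_p=\sigma}y_p(\theta)
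\qquad\forall\text{ internal }p\ne o,\ \sigma\in\Sigma_p, \tag{6.3}$$

$$x(v)=\sum_{\theta\in\Theta_{\hat v}:\ \theta_v=\mathrm{in}_v}y_{\hat v}(\theta)
\qquad\forall\,v\in V. \tag{6.4}$$

Every kernel gives a solution. Conversely, given a solution, draw a triple at the root according to $y_o$. At each further internal node $p$, draw a triple according to $y_p$, conditioned on the state already chosen for $p$.

By (6.3), this process is well defined and selects each triple with probability $y_p(\theta)$. By (3), it produces a kernel, whose expected incidence vector is $x$ by (6.4). So the system projects onto $K(G)$. Its size is $2^{O(\kappa(G)+1)}n$. ∎

**Proof of Theorem 1.2.** A $k$-tame digraph is $d(k)$-divisible by Lemma 3.1, and has control width at most $c_k\log n$ by Theorem 1.4(ii). Apply Theorem 6.1. ∎

**Proof of Theorem 1.3.** Part (ii) was proved in Section 2. For (i), let $H\in\mathcal G^*$. Then $H$ arises by forks and subdivisions from a $k$-tame digraph $G$ with $V(G)\subseteq V(H)$. Put $d=d(k)$. By Theorems 1.4(ii) and 6.1, the following two claims suffice.

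(1) $H$ is $(d+1)$-divisible.

Each new vertex arises from arcs leaving a unique vertex $v$ of $G$, its *owner*. Every cycle through the new vertex contains $v$. Given weights on $H$, move the weight of each new vertex to its owner, and take the set $Z$ supplied by divisibility of $G$.

A strong component of $H\setminus Z$ with more than half the weight can only be a single new vertex. There is at most one such vertex, and we add it to $Z$. This proves (1).

(2) $\kappa(H)\le3\kappa(G)$.

Start with a tree decomposition attaining $\kappa(G)$. If $v$ is forked, add the vertices it owns to every bag containing $v$. If $v$ is not forked, add the vertices subdividing $(v,u)$ to every bag containing $u$. This gives a tree decomposition of $H$.

Suppose $C$ controls an original bag in $G$. Let $C'$ consist of $C$ and the out-neighbors in $G$ of its forked vertices, so that $|C'|\le3|C|$. If $C'$ did not control the enlarged bag, there would be an infinite walk in $H\setminus C'$ starting in that bag.

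By construction, the first original vertex on this walk lies in $\operatorname{cl}(C)$, taken in $G$. The original vertices of the walk then form an infinite walk in $G\setminus C$ from that vertex, a contradiction. This proves (2), and with it the theorem. ∎
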